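# A short proof of the small and large capacity laws for sampling many options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a fixed sampling time must decide how many options to examine before choosing one. For noisy accumulators that share the time evenly, Ramírez-Ruiz and Moreno-Bote found that the best number is five at small capacity $C$, independently of the prior, and grows like $C/W(C)$ at large capacity when the prior is Gaussian. Here we give a short and complete proof from two facts. The posterior mean of one accumulator is linear in its noise, up to an error proportional to the capacity it receives, and the expected maximum of $M$ normal variables is concave in $\log M$. No series expansion, extreme value theorem or numerical search is needed. The small capacity error bound is explicit and uniform in the number of options. It requires only a third moment of the prior, and no lower moment suffices.

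## 1 Introduction

A committee with one afternoon for interviews can meet many candidates briefly or a few at length. This conflict is known as the breadth-depth dilemma [1]. In Bayesian ranking and selection, it is known that ignoring some of many identical alternatives can be better than measuring all of them [2].

Ramírez-Ruiz and Moreno-Bote [3] asked how many options should be kept when each is an accumulator of noisy evidence. Their main result describes two regimes: five options at small capacity, and a growing number at large capacity. To our knowledge, theirs is the only derivation of it. They show that the posterior mean is monotone in the evidence, write the utility as an integral against the law of the largest evidence, and expand two factors of the integrand in Hermite series. Extreme value theory then describes large numbers of options. The number five is located numerically, and the expansion is made for a fixed number of options although it is optimized over all of them. At large capacity, the optimum is assumed to diverge and an asymptotic formula is maximized in place of the utility.

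Here we prove the result by a shorter route that leaves none of these steps open. We approximate each accumulator before taking the maximum, so the law of the largest evidence never appears and the errors simply add. One concavity property then reduces the optimization, in both regimes, to a comparison of three values.

## 2 Results

### Accumulator model and capacity

We use the model of [3]. An unlimited number of options have independent drifts $\mu_i=\mu_0+\sigma_0X_i$, drawn from a known prior with mean $\mu_0$ and variance $\sigma_0^2\in(0,\infty)$. The agent divides a time $T$ into positive parts $t_1,\dots,t_M$ and observes $x_i=\mu_it_i+\sigma\sqrt{t_i}\,Z_i$. The $Z_i$ are standard normal, independent of each other and of the drifts.

Option $i$ receives capacity $c_i=\sigma_0^2t_i/\sigma^2$, and the total capacity is $C=\sum_i c_i$. Observing $x_i$ is equivalent to observing

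$$Y_i=\sqrt{c_i}\,X_i+Z_i. \tag{1}$$

The agent chooses the sampled option with the largest posterior mean $\hat X_i=\mathbb E[X_i\mid Y_i]$, so the expected utility is

$$\hat U=\mu_0+\sigma_0u,\qquad u=\mathbb E\max_{i\le M}\hat X_i. \tag{2}$$

### Even allocations

As in the main result of [3], we take $c_i=C/M$. We write $\hat U(M,C)$ and $u(M,C)$ for the quantities in Eq. (2), and $M^*$ for any integer that maximizes them. With $\phi$ and $\Phi$ the standard normal density and distribution function, define for real $M\ge1$

$$I(M)=M\int_{-\infty}^{\infty}z\,\phi(z)\,\Phi(z)^{M-1}\,dz. \tag{3}$$

For integer $M$ this is $\mathbb E\max_{i\le M}Z_i$. If the prior is Gaussian, then $\hat X_i=\sqrt{c_i}\,Y_i/(1+c_i)$ is centered normal with variance $c_i/(1+c_i)$, and so

$$u(M,C)=\frac{I(M)}{\sqrt{1+M/C}}. \tag{4}$$

### The two capacity regimes

**Theorem.**

**(a) Small capacity.** *Suppose that $\rho=\mathbb E|X_i|^3$ is finite. For every integer $M\ge1$ and every $C>0$,*

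$$\left|\hat U(M,C)-\mu_0-\sigma_0\sqrt{\frac CM}\,I(M)\right|\le\sigma_0\Big(\frac\rho2+2\Big)C. \tag{5}$$

*There is a universal constant $\Delta>0$ such that, for $C<\Delta^2/(\rho+4)^2$, the unique optimum is $M^*=5$.*

**(b) Large capacity.** *For every prior, any fixed $M$ ceases to be optimal once $C$ is large enough. For the Gaussian prior, as $M\to\infty$ and uniformly in $C$,*

$$\hat U(M,C)=\mu_0+\sigma_0\,\frac{b_M+(\gamma+o(1))/b_M}{\sqrt{1+M/C}},\qquad b_M=\sqrt{2\log M-\log\log M-\log4\pi}, \tag{6}$$

*where $\gamma$ is Euler's constant. For this prior and large $C$ an optimum exists, and every optimum satisfies*

$$M^*=(1+o(1))\,\frac{C}{W(C)}\qquad(C\to\infty), \tag{7}$$

*where $W$ is the Lambert function, $W(C)e^{W(C)}=C$.*

Equations (5), (6) and (7) contain Eqs. (11), (12) and (13) of [3]. The first of these is derived there for priors with all moments finite.

### Two facts give both regimes

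The first fact concerns a single accumulator (Sec. 4.1):

$$\mathbb E\,\big|\hat X_i-\sqrt{c_i}\,Z_i\big|\le\Big(\frac\rho2+2\Big)c_i. \tag{8}$$

Since $|\max_i a_i-\max_i a_i'|\le\sum_i|a_i-a_i'|$ and the $c_i$ sum to $C$, Eq. (5) follows at once.

The second fact is that $I(M)$ is concave in $\log M$, with $I(1)=0$ and $I(M)>0$ for $M>1$ (Sec. 4.2). For $C\ge0$, put

$$f_C(M)=\frac{I(M)}{\sqrt{M+C}}.$$

By Eqs. (4) and (5), $u$ equals $\sqrt C f_C(M)$ for the Gaussian prior and $\sqrt Cf_0(M)+O(C)$ whenever $\rho<\infty$. Because $\log(e^s+C)$ is convex in $s$, the function $\log f_C$ is concave in $\log M$ for $M>1$. This gives a bracketing rule. If $1<M_-<M_0<M_+$ and $f_C(M_0)$ exceeds both $f_C(M_-)$ and $f_C(M_+)$, then

$$f_C(M)\le\max\{f_C(M_-),f_C(M_+)\}\quad\text{for all }M\ge 1\text{ outside }(M_-,M_+). \tag{9}$$

At small capacity we apply the rule to $4,5,6$ (Sec. 4.3). At large capacity we apply it to three points near $C/W(C)$ (Secs. 4.4 and 4.5).

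The rule also shows exactly where the first regime ends for the Gaussian prior. Five is the unique optimum if and only if

$$C<\frac{6I(5)^2-5I(6)^2}{I(6)^2-I(5)^2}, \tag{10}$$

and tabulated values of $I$ put this threshold at about $0.34$.

### Other priors and the role of the hypotheses

The following complements are not needed for the theorem. Sub-linear growth of $M^*$ was observed numerically in [3] for two more priors, and Sec. 4.6 proves it for both. The uniform prior gives $M^*=C^{1/3+o(1)}$. The bimodal Gaussian prior gives $M^*=C^{1-o(1)}$ with $M^*/C\to0$.

Section 4.7 examines the hypotheses. If the number of options is capped at a fixed $N\ge5$, finite variance is enough to make five optimal at small capacity. Without a cap, for every $p<3$ there is a prior with a finite $p$-th moment whose utility is unbounded in $M$ at every capacity. The restriction to even allocations is also needed. Numerical searches in [3] suggested that an even allocation is best among all allocations, but this is not exactly true.

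## 3 Discussion

The proof explains why the small capacity optimum does not depend on the prior. To first order, each posterior mean is rescaled observation noise. The prior enters only through an error that is linear in the capacity spent, so the total error has the same bound however the capacity is divided. This one estimate replaces the monotonicity lemma and both Hermite expansions of [3]. It also supplies the uniformity in $M$ needed to pass from the utility to its maximizer.

The tools are classical. Expansions of the posterior mean at low signal-to-noise ratio are standard in information theory [4], and our proof of Eq. (8) uses Gaussian integration by parts in the manner of Stein [5]. The exact values of $I(4)$ and $I(5)$ are known [6]. So are the expansion of $I(M)$ and the idea of obtaining it from a quantile transformation [7]. The concavity proof is an instance of the principle that tail integrals inherit log-concavity [8]. We include proofs of what we use from these sources. Our contribution is the reduction of the theorem to Eqs. (8) and (9).

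Related phenomena appear in other fields. We recall that the maximum of $I(M)^2/M$ at five is known, from computed values, in the theory of evolution strategies [9]. The failure under heavy tails parallels the finding of Azevedo et al. [10] that sufficiently fat tails favor many small experiments.

Finally, Eq. (8) does not use evenness. For any allocation it gives $u=\mathbb E\max_i\sqrt{c_i}Z_i+O(C)$. The unrestricted small capacity problem therefore reduces to the variance allocation problem of Paes Leme et al. [11], who also use the Lipschitz property of the maximum. We do not solve that problem, nor do we treat the variant with a default option that is simulated in [3].

## 4 Methods

Sections 4.1–4.3 complete the proof of part (a), and Secs. 4.4–4.5 that of part (b). The last two sections prove the complements.

### 4.1 The posterior mean is nearly linear in the noise

We drop the index and put $\varepsilon=\sqrt c$, so that $Y=\varepsilon X+Z$. Let $D=\mathbb E[X-\varepsilon Z\mid Y]$, let $H(Y)$ be the sign of $D$, and define

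$$\psi(a)=\mathbb E\,H(a+Z)=\int H(y)\,\phi(y-a)\,dy.$$

Differentiating the kernel gives $\psi'(a)=\mathbb E[Z\,H(a+Z)]$ and $|\psi''|\le\int|\phi''|=4\phi(1)<1$. Conditioning on $X$, we get

$$\mathbb E|D|=\mathbb E[(X-\varepsilon Z)H(Y)]=\mathbb E[X\psi(\varepsilon X)]-\varepsilon\,\mathbb E\,\psi'(\varepsilon X).$$

Since $\mathbb EX=0$ and $\mathbb EX^2=1$, Taylor's theorem shows that each of the two terms on the right equals $\varepsilon\psi'(0)$, up to errors of at most $\rho\varepsilon^2/2$ and $\varepsilon^2$ respectively. Hence $\mathbb E|D|\le(\rho/2+1)\varepsilon^2$.

Finally, $\mathbb E[Z\mid Y]=Y-\varepsilon\hat X=Z+\varepsilon(X-\hat X)$, so

$$\hat X-\varepsilon Z=D+\varepsilon^2(X-\hat X).$$

As $\mathbb E(X-\hat X)^2\le\mathbb EX^2=1$, this proves Eq. (8).

### 4.2 The expected normal maximum is concave in $\log M$

Define the strictly increasing function $q$ by $\Phi(q(s))=\exp(-e^{-s})$. Let $G$ be a Gumbel variable, with $\mathbb P(G\le g)=\exp(-e^{-g})$ and mean $\gamma$. Then $q(\log M+G)$ has distribution function $\Phi^M$, so

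$$I(M)=\mathbb E\,q(\log M+G). \tag{11}$$

Thus $I$ increases strictly from $I(1)=0$, and it suffices to show that $q$ is concave.

Put $r=\phi/\Phi$ and $z=q(s)$. Differentiating $-\log\Phi(q(s))=e^{-s}$ gives

$$q'(s)=\frac{-\log\Phi(z)}{r(z)}=\int_0^\infty\frac{r(z+a)}{r(z)}\,da. \tag{12}$$

The function $1/r(z)=\int_0^\infty e^{zt-t^2/2}\,dt$ is log-convex by Hölder's inequality. Therefore $r(z+a)/r(z)$ is nonincreasing in $z$ for each $a\ge0$, and $q'$ is nonincreasing.

### 4.3 Five options at small capacity

For $M\ge2$, integrating Eq. (3) by parts gives

$$I(M)=M(M-1)\int\phi^2\,\Phi^{M-2}=\frac{M(M-1)}{2\sqrt\pi}\;\mathbb E\Big(\frac12+V\Big)^{M-2},\qquad V=\Phi\Big(\frac Z{\sqrt2}\Big)-\frac12.$$

The variable $V$ is symmetric. With $v=\mathbb EV^2$, it follows that

$$\frac{I(4)}{I(5)}=\frac{12\,(1/4+v)}{20\,(1/8+3v/2)}=\frac{6+24v}{5+60v}.$$

Now $1/4+v$ is the probability that $Z/\sqrt2-Z_1$ and $Z/\sqrt2-Z_2$ are both positive, for independent standard normal $Z,Z_1,Z_2$. These two variables have correlation $1/3$. After whitening, the event is a planar wedge of angle $\pi/2+\arcsin(1/3)$, so $v=\arcsin(1/3)/(2\pi)$. From $1/3<\arcsin(1/3)<0.34$ we get $0.053<v<0.0542$, and hence

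$$0.884<\frac{I(4)}{I(5)}<0.89<\sqrt{4/5}.$$

Concavity in $\log M$ bounds the next value:

$$\frac{I(6)}{I(5)}\le1+\frac{\log(6/5)}{\log(5/4)}\Big(1-\frac{I(4)}{I(5)}\Big)<1+0.82\times0.116<1.0952<\sqrt{6/5}.$$

Thus $\Delta=f_0(5)-\max\{f_0(4),f_0(6)\}$ is positive. By Eqs. (9) and (5), every integer $M\ne5$ satisfies

$$u(5,C)-u(M,C)\ge\Delta\sqrt C-(\rho+4)\,C.$$

The right side is positive for $C<\Delta^2/(\rho+4)^2$, which proves part (a).

For Eq. (10), note that $f_C(5)>f_C(4)$ for all $C$, because $(4+C)/(5+C)\ge4/5$. By Eq. (9), five is then the unique Gaussian optimum exactly when $f_C(5)>f_C(6)$, which rearranges to Eq. (10).

### 4.4 Growth of the expected normal maximum

Let $s=\log M\to\infty$. Inserting the tail estimate $-\log\Phi(z)\sim\phi(z)/z$ into the definition of $q$ and into Eq. (12) gives

$$q(s)^2=2s-\log(4\pi s)+o(1)=b_M^2+o(1),\qquad q'(s)\sim\frac1{\sqrt{2s}}.$$

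Hence $R_s=\sqrt{2s}\,[q(s+G)-q(s)]$ tends to $G$ pointwise.

On the event $G\ge-s/2$, concavity gives $|R_s|\le\sqrt{2s}\,q'(s/2)\,|G|\le2|G|$ for large $s$, so dominated convergence applies. On the event $G<-s/2$, we have $q(G)\le q(s+G)\le q(s)$. Since $q(G)$ is standard normal, the Cauchy–Schwarz inequality bounds the contribution of this event to $\mathbb E|R_s|$ by

$$\big[\,2s\,(q(s)^2+1)\exp(-e^{s/2})\,\big]^{1/2}\to0.$$

Therefore $\mathbb ER_s\to\gamma$, and Eq. (11) gives $I(M)=q(s)+(\gamma+o(1))/\sqrt{2s}$. Squaring,

$$I(M)^2=b_M^2+2\gamma+o(1). \tag{13}$$

Together with Eq. (4), this proves Eq. (6).

### 4.5 The optimum at large capacity

For the Gaussian prior, write $w=W(C)$ and $M=e^{w+h}$, so that $e^w=C/W(C)$ and $M/C=e^h/w$. By Eq. (13), $I(e^w)^2\sim2w$ as $C\to\infty$ and, uniformly for bounded $h$,

$$C f_C(M)^2=\frac{I(e^w)^2+2h+o(1)}{1+e^h/w}=I(e^w)^2+2(h-e^h)+o(1).$$

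The function $h-e^h$ has its unique maximum at $h=0$. So for any $\delta>0$ and all large $C$, Eq. (9) applies with $M_0=\lceil e^w\rceil$ and $M_\pm=e^{w\pm\delta}$. An optimal integer therefore exists, and all optimal integers lie between $M_-$ and $M_+$. This proves Eq. (7).

For an arbitrary prior, comparison with the estimator $Y_i/\sqrt{c_i}$ gives $\mathbb E(\hat X_i-X_i)^2\le M/C$. For fixed $M$, it follows that $u(M,C)\to\mathbb E\max_{i\le M}X_i$ as $C\to\infty$. This limit is strictly increasing in $M$ because the prior is not a point mass. Hence $M+1$ eventually beats $M$, which completes part (b). ∎

### 4.6 Uniform and bimodal priors

*Uniform prior on $[0,1]$.* The agent observes $y_i=x_i/t_i=\mu_i+\tau Z_i$, with $\tau=\sigma_0\sqrt{M/C}$. The option with the largest $y_i$ has drift at least $\max_i y_i-\tau\max_i Z_i$, and $\mathbb E\max_i y_i\ge\mathbb E\max_i\mu_i=M/(M+1)$. Thus

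$$\frac1{M+1}\le1-\hat U\le\frac1{M+1}+\tau I(M).$$

For a second lower bound, fix a realization and put $\ell=\min\{1,\tau/(1+\max_i|Z_i|)\}$. The posterior density of $\xi=1-\mu_i$ is proportional to $\exp[-(\xi+y_i-1)^2/(2\tau^2)]$ on $[0,1]$. Since $y_i-1\le\tau|Z_i|$, its logarithmic derivative is at least $-1/\ell$ on $[0,\ell]$. So $[\ell/2,\ell]$ has at least half the posterior mass of $[0,\ell/2]$, and the posterior mean of $\xi$ is at least $\ell/6$ for every $i$. A union bound gives $\max_i|Z_i|\le\sqrt{2\log(4M)}$ with probability at least $1/2$. Hence, for an absolute constant $k>0$,

$$1-\hat U\ge k\min\left\{1,\sqrt{\frac{M}{C\log(4M)}}\right\}.$$

The choice $M=\lceil C^{1/3}\rceil$ achieves $1-\hat U\le C^{-1/3+o(1)}$. For small fixed $\delta>0$ and large $C$, the two lower bounds exclude $M\le C^{1/3-\delta}$ and $M\ge C^{1/3+\delta}$.

*Bimodal prior.* Here $X=\beta X'+B$, where $\beta>0$, $X'$ is standard normal, and $B=\pm a$ is independent of $X'$. Put $c=C/M$, $Y'=Y-\sqrt c\,B$ and $\lambda=\sqrt c\,\beta^2/(1+c\beta^2)$. Then $\mathbb E[X\mid Y,B]=\lambda Y'+B$, which gives

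$$\hat X=\lambda Y'+\lambda\sqrt c\,B+(1-\lambda\sqrt c)\,\mathbb E[B\mid Y].$$

As $0\le\lambda\sqrt c\le1$, we have $|\hat X-\lambda Y'|\le a$. So $u$ is within $a$ of $\beta I(M)/\sqrt{1+M/(\beta^2C)}$, which is a multiple of $f_{\beta^2C}(M)$. By Eq. (13), this expression is asymptotic to $\beta\sqrt{2\log C}$ at $M_0=\lceil C/\log C\rceil$. For fixed $\delta\in(0,1)$, it is asymptotically smaller by a constant factor at $M_-=C^{1-\delta}$ and at $M_+=\delta C$. The gap eventually exceeds $2a$, so Eq. (9) gives $C^{1-\delta}<M^*<\delta C$ for large $C$.

### 4.7 Heavy tails and uneven allocations

*Finite variance with a cap.* In Sec. 4.1 we also have $|\psi'|\le1$. The first Taylor error is thus at most $\mathbb E\min\{\varepsilon^2|X|^3/2,\,2\varepsilon X^2\}$, which is $o(\varepsilon)$ by dominated convergence. So $u(M,C)=\sqrt Cf_0(M)+o(\sqrt C)$ for each fixed $M$, and five is optimal among $M\le N$ for small $C$.

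*Heavy tails without a cap.* Let $X$ be a standardized Pareto variable with exponent $\alpha\in(2,3)$. It is bounded below, has all moments of order less than $\alpha$, and satisfies $\mathbb P(X>x)\sim kx^{-\alpha}$ for some $k>0$. Fix $C$, let $M\to\infty$, and put $L=\sqrt{M/C}\,\log M$.

If $\max_i|Z_i|\le\log M$ and $\max_iX_i>3L$, then the option with the largest $Y_i$ has $X_i>L$. These two events are independent. The first has probability tending to one, and the second has probability asymptotic to $kM(3L)^{-\alpha}$. The optimal choice is at least as good as choosing the largest $Y_i$, so

$$u(M,C)\ge(3^{-\alpha}k+o(1))\,ML^{1-\alpha}-O(1).$$

This tends to infinity because $\alpha<3$.

*Uneven allocations.* Take the Gaussian prior and an even allocation over $M$ options. Move a capacity $\delta$, drawn equally from these options, to one new option. As $\delta\to0$, the new $\hat X_{M+1}$ tends to zero in $L^2$, and

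$$u\to\frac{\mathbb E\max\{0,Z_1,\dots,Z_M\}}{\sqrt{1+M/C}}.$$

This strictly exceeds Eq. (4), because all the $Z_i$ are negative with probability $2^{-M}$. Every even allocation is therefore improved by adding a barely sampled option.
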